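# Graph-Based Convex Optimization with Noisy Observations Takes $n^{13/18}$ Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case number of noisy evaluations needed to minimize a function on a graph that is convex in the sense of Nguyen et al. (2019), with no strong convexity assumption. On every bounded-degree graph with $n$ nodes, under unit noise, we find an $\varepsilon$-optimal node with $\widetilde O(n^{13/18}/\varepsilon^2)$ queries. We prove a matching lower bound on every bounded-degree expander and on the hypercube. The corresponding exponent is $1/2$ with exact evaluations, and $1$ if convexity is weakened to unimodality. Our bounds are tight up to logarithmic factors at every noise level. We also show that the minimax cumulative regret is $\widetilde\Theta(\min\{T,n^{13/36}\sqrt T\})$.

## 1 Introduction

Many optimization problems have a large finite decision set, a natural notion of neighboring decisions, and an objective that can only be measured with noise. A web page assembled from $k$ binary choices, for example, is a node of a hypercube with $n=2^k$ nodes. Treating the nodes as unrelated arms costs order $n/\varepsilon^2$ observations. A basic question is how much of this cost can be saved when the objective is amenable to local search.

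The absence of local minima saves nothing in the worst case, because the function may be almost flat away from its minimizer. Nguyen, Shameli, Abbasi-Yadkori, Rao and Kveton (2019) proposed a stronger condition, which they call convexity: from every node, some path leads to the minimizer with diminishing improvements. Their aim was sample complexity sublinear in $n$. Their guarantees depend on a strong convexity constant, a related near-convexity parameter, or gaps between neighbors. These quantities can be arbitrarily small for a convex function. They gave no lower bound, and they left cumulative regret as an open problem.

We show that convexity alone gives sublinear sample complexity, and we find the exact exponent. The algorithm combines precise evaluations along a short descent path with rough evaluations of a much larger set. The lower bound shows that no better combination exists.

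### 1.1 Related Work

Without structure, $\Theta(n/\varepsilon^2)$ samples are necessary and sufficient (Even-Dar et al., 2006; Mannor and Tsitsiklis, 2004). For unimodal bandits on graphs (Yu and Mannor, 2011), the asymptotic regret depends only on the neighbors of the best arm (Combes and Proutiere, 2014). The worst-case sample complexity nevertheless remains linear in $n$ (Poiani et al., 2025). On a path, convexity is ordinary one-dimensional convexity, for which bisection methods are available (Agarwal et al., 2011). We know of no earlier $o(n)$ bound for convex functions on general bounded-degree graphs.

With exact evaluations, Aldous (1983) showed that descent from the best of a random sample finds a local minimum in $O(\sqrt{nd})$ queries, where $d$ is the maximum degree. This is essentially optimal on the hypercube (Aldous, 1983; Aaronson, 2006; Zhang, 2009) and on expanders (Brânzei et al., 2023).

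We borrow three ideas from this literature: Aldous's warm start, Aaronson's relational adversary with a resampled tail, and hidden paths assembled from a system of routes (Dinh and Russell, 2010; Brânzei et al., 2023). Lower bounds for exact evaluations cannot exceed $\sqrt{nd}$. To pass this barrier, we give an adversary lemma that accounts for the size of differences between functions, and we surround the hidden path with decoys. One phase of our algorithm is best-first search, familiar from graph-based nearest neighbor search (Arya and Mount, 1993).

### 1.2 Contributions

Let $R$ be the noise level and let $s=R^2/\varepsilon^2$. Our main result (Theorems 2 and 4) is that the minimax sample complexity of convex functions is

$$
\widetilde\Theta\Big(\sqrt n+n^{13/18}\big(s^{1/3}+s\big)\Big).
$$

The upper bound holds on all graphs of polylogarithmic degree. The lower bound holds on all regular expanders and all vertex-transitive graphs of polylogarithmic diameter. As $R\to0$, the formula recovers Aldous's rate.

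On graphs satisfying both conditions, we obtain the following rates for $R=1$, up to logarithmic factors.

| Problem | Minimax rate |
|---|---|
| $\varepsilon$-optimal node, convex $f$ | $n^{13/18}/\varepsilon^2$ |
| Cumulative regret, convex $f$ | $\min\{T,\ n^{13/36}\sqrt T\}$ |
| Exact minimizer, when every other node has a neighbor better by at least $\eta$, for $\eta\le n^{-1/6}$ | $n^{1/6}/\eta^2$ |
| $\varepsilon$-optimal node, $m$-strongly convex $f$, for $m\le n^{-1/6}$ | $\min\{n^{1/6}/m^2,\ n^{13/18}\}/\varepsilon^2$ |

The third row is a statement about unimodal bandits and needs no convexity. Our algorithms access the graph only through neighbor lists and uniformly random nodes. Our lower bounds allow full knowledge of the graph and unlimited computation.

### 1.3 Notations

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is connected and undirected, with $n\ge2$ nodes and maximum degree $d$. We write $N=n/d$. The unknown function $f:\mathcal V\to[0,1]$ has a unique minimizer $x^*$, and $f^*=f(x^*)$. A node $x$ is $\varepsilon$-optimal if $f(x)\le f^*+\varepsilon$.

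A query at $x$ returns $f(x)$ plus independent, zero-mean, $R$-sub-Gaussian noise, where $R>0$ is known. The regret of queries $x_1,\dots,x_T$ is $\mathbf E\sum_t(f(x_t)-f^*)$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

### 1.4 Convexity

**Definition 1 (Convex Functions; Nguyen et al., 2019).** Let $m\ge0$. A path $y_0\to\dots\to y_k$ is $m$-strongly convex if its improvements $\Delta_j=f(y_{j-1})-f(y_j)$ are positive and satisfy $\Delta_j\ge(1+m)\Delta_{j+1}$. The function $f$ is $m$-strongly convex if every node has such a path to $x^*$. It is *convex* if this holds with $m=0$.

**Definition 2 (Steep Functions).** The function $f$ is $(\eta,\varepsilon)$-steep if every node has a path to $x^*$ along which $f$ does not increase, and every node $x$ that is not $\varepsilon$-optimal has a neighbor $z$ with $f(z)\le f(x)-\eta$.

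A convex function either has many good nodes or is steep.

**Lemma 1.** (a) *A convex function with at most $M$ nodes that are $\varepsilon$-optimal is $(\varepsilon/M,\varepsilon)$-steep.*

(b) *For $m>0$, an $m$-strongly convex function is $(\varepsilon/\kappa,\varepsilon)$-steep, where $\kappa=1+1/m$.*

*Proof.* Take a convex path from a node that is not $\varepsilon$-optimal, and let $y$ be its last node that is not $\varepsilon$-optimal. At most $M$ steps follow $y$, and their improvements sum to more than $\varepsilon$. One of them exceeds $\varepsilon/M$, and hence so does $\Delta_1$. This proves (a). Part (b) is Lemma 1 of Nguyen et al. (2019): along a strongly convex path, $\sum_j\Delta_j\le\Delta_1\sum_{j\ge0}(1+m)^{-j}=\kappa\Delta_1$. ∎

## 2 Approximating the Global Minimizer

An *$\alpha$-estimate* $\widehat f(x)$ is the average of $\lceil2R^2\ell/\alpha^2\rceil$ fresh queries at $x$. It is *accurate*, meaning within $\alpha$ of $f(x)$, with probability at least $1-2e^{-\ell}$. In Sections 2.1 and 2.2 we take $\ell=\log(200n/\delta)$.

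### 2.1 Steep Problems: The Descend-Flood Algorithm

Greedy descent on a steep function may take order $1/\eta$ steps, each costing order $dR^2/\eta^2$ queries. Rough estimates are much cheaper, and they can do two jobs. Random sampling brings us close to a small sublevel set. Exhaustive search explores that set once we are well inside it. Precise estimates are needed only to cross the margin between these two situations, and to finish.

Set

$$
U=\lceil N^{1/2}\rceil,\qquad K=\lceil N^{1/6}\rceil,\qquad \tau=K\eta .
$$

The subroutine Descend$(x)$ repeats the following $10K$ times. It computes $\eta/8$-estimates of $x$ and its neighbors. If a neighbor $z$ has $\widehat f(z)\le\widehat f(x)-3\eta/4$, it sets $x\leftarrow z$. Otherwise it *halts* the whole of Algorithm 1 with output $x$.

**Algorithm 1: Descend-Flood$(\eta)$**

1. *Sample.* Draw $\lceil\ell n/U\rceil$ uniform nodes and compute a $\tau$-estimate of each distinct one. Let $x_1$ have the smallest estimate.
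2. *Descend.* Let $x_2$ be the node reached by Descend$(x_1)$.
3. *Flood.* Initially only $x_2$ is discovered. Each node receives a $\tau$-estimate when it is discovered. Repeat $U$ times, or until no unexpanded node remains: expand the discovered, unexpanded node with the smallest estimate, which discovers all its neighbors. Let $x_3$ be the discovered node with the smallest estimate.
4. *Descend.* Output the node reached by Descend$(x_3)$.

**Theorem 1.** *For every $f$, Descend-Flood$(\eta)$ uses*

$$
O\Big(\ell^2\big(\sqrt{nd}+n^{1/6}d^{5/6}R^2/\eta^2\big)\Big)
$$

*queries. If $f$ is $(\eta,\varepsilon)$-steep for some $\varepsilon\ge0$, its output is $\varepsilon$-optimal with probability at least $1-\delta$.*

*Proof.* Steps 1 and 3 compute $O(\ell dN^{1/2})$ estimates of accuracy $K\eta$. Steps 2 and 4 compute $O(dK)$ estimates of accuracy $\eta/8$. Both $dN^{1/2}/K^2$ and $dK$ are $O(dN^{1/6})$, which gives the query bound.

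Let $q$ be the $U$-th smallest value of $f$, counted with multiplicity. At least $U$ nodes have value at most $q$, and fewer than $U$ have value below $q$. Step 1 draws a node of value at most $q$ except with probability $e^{-\ell}$. There are at most $82n$ estimates in total. With probability at least $1-\delta$, therefore, such a node is drawn and all estimates are accurate. Assume this event.

Every move of Descend lowers $f$ by at least $\eta/2$. A neighbor that is better by $\eta$ always passes the test, so Descend halts only at $\varepsilon$-optimal nodes. It remains to show that it halts.

Suppose it does not halt in Step 2. Since $f(x_1)\le q+2\tau$,

$$
f(x_2)\le f(x_1)-5K\eta\le q-3\tau .
$$

We claim that Step 3 discovers $x^*$. Suppose not, and fix a path from $x_2$ to $x^*$ along which $f$ does not increase. At every iteration, the first unexpanded node on this path has been discovered, and its estimate is at most $q-2\tau$. The node chosen for expansion thus has value at most $q-\tau$. We obtain $U$ distinct nodes of value below $q$, a contradiction.

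Hence $f(x_3)\le f^*+2K\eta$. Step 4 can make at most $4K$ moves, so it halts. ∎

### 2.2 Convex Problems: Sample Complexity

**Algorithm 2: Convex-Search$(\varepsilon,M)$**

1. Run Descend-Flood$(\varepsilon/(2M))$.
2. Form a candidate set consisting of its output and $\lceil\ell n/M\rceil$ uniform nodes.
3. Compute an $\varepsilon/4$-estimate of each distinct candidate, and output the best.

**Theorem 2.** *Let $f$ be convex, $s=R^2/\varepsilon^2$ and $M=N^{5/18}(1+1/s)^{1/3}$. With probability at least $1-\delta$, Convex-Search returns an $\varepsilon$-optimal node. It uses*

$$
O\Big(\ell^2\big(\sqrt{nd}+n^{13/18}d^{5/18}(s^{1/3}+s)\big)\Big)
$$

*queries.*

*Proof.* If more than $M$ nodes are $\varepsilon/2$-optimal, one is drawn in Step 2 except with probability $e^{-\ell}$. Otherwise $f$ is $(\varepsilon/(2M),\varepsilon/2)$-steep by Lemma 1(a), and Step 1 returns an $\varepsilon/2$-optimal node on the event used in Theorem 1. In either case, accurate estimates in Step 3 give an $\varepsilon$-optimal output. There are at most $83n$ estimates, so the total failure probability is at most $(166n+2)e^{-\ell}\le\delta$.

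The number of queries is

$$
O\Big(\ell^2\big(\sqrt{nd}+dN^{1/6}sM^2+(1+s)(1+n/M)\big)\Big).
$$

Our choice of $M$ makes both $dN^{1/6}sM^2$ and $(1+s)n/M$ equal to $dN^{13/18}s^{1/3}(1+s)^{2/3}$. Finally, $s^{1/3}(1+s)^{2/3}$ is within a constant factor of $s^{1/3}+s$. ∎

For an $m$-strongly convex function we may instead run Descend-Flood$(\varepsilon/\kappa)$, by Lemma 1(b). The better of the two bounds gives the last row of the table.

### 2.3 Convex Problems: Cumulative Regret

To control regret, we abandon an estimate as soon as the node is seen to be much worse than the best node found so far.

**Theorem 3.** *For $R=1$ and any given horizon $T\ge2$, there is an algorithm whose regret on every convex function is $O\big(n^{13/36}d^{5/36}\sqrt T\log T\big)$.*

*Proof.* Let $\Phi=dN^{13/18}$, $\ell=\log(4T^3)$ and $\varepsilon_T=\ell\sqrt{\Phi/T}$. We maintain an incumbent $y$, initially arbitrary. We run epochs with $\varepsilon=1/2,1/4,\dots$ while $\varepsilon\ge\varepsilon_T$, and then query the incumbent in all remaining rounds. The algorithm stops whenever the horizon is reached.

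An epoch computes an $\varepsilon$-estimate of $y$ and sets $b=\widehat f(y)+3\varepsilon$. It then replaces $y$ by the output of Convex-Search$(\varepsilon,N^{5/18})$, run with two changes:

- The node $y$ is added to the sample in Step 1 of Descend-Flood.
- An estimate stops and returns $+\infty$ if its running mean after $t$ queries exceeds $b+\sqrt{2\ell/t}$.

Since $K\le2N^{5/18}$, we have $\tau\le\varepsilon$. Thus every estimate in the epoch has accuracy parameter $\alpha\le\varepsilon$.

Except with probability $(2T^2+2T)e^{-\ell}\le1/T$, every running mean is within $\sqrt{2\ell/t}$ of its expectation, and the random draws required in Theorems 1 and 2 succeed. The exceptional event contributes at most $1$ to the regret. Assume it does not occur.

We show by induction that $y$ is $2\varepsilon$-optimal at the start of an epoch. This is trivial for $\varepsilon=1/2$. If it holds for an epoch, then

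$$
f(y)+2\varepsilon\le b\le f^*+6\varepsilon .
$$

The inequality $\widehat f\ge f-\alpha$ holds at all nodes. The inequality $\widehat f\le f+\alpha$ holds at all nodes of value at most $b$, because their estimates are never stopped. In particular,

$$
f(x_1)\le\min\{q,f(y)\}+2\tau\le b .
$$

The rest of the correctness proofs of Theorems 1 and 2 uses $\widehat f\le f+\alpha$ only at nodes of value at most $\max\{f(x_1),f^*+2\varepsilon\}\le b$. So the new incumbent is $\varepsilon$-optimal, which completes the induction.

Now consider an $\alpha$-estimate at a node with gap $g=f(x)-f^*$. If $g\le12\varepsilon$, its regret is at most $12\varepsilon\lceil2\ell/\alpha^2\rceil$. If $g>12\varepsilon$, then $f(x)-b>g/2$, so it stops within $\lceil32\ell/g^2\rceil$ queries. Its regret is then at most $33\ell/g\le3\ell/\varepsilon$. In both cases the regret is at most $12\varepsilon$ times the length of an unstopped estimate.

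These lengths sum to $O(\ell^2\Phi/\varepsilon^2)$ in one epoch. The total regret is therefore

$$
O(\ell^2\Phi/\varepsilon_T)+2\varepsilon_TT+1=O(\ell\sqrt{\Phi T}).\qquad∎
$$

## 3 Lower Bounds

Throughout this section the noise is Gaussian with variance $R^2$.

**Definition 3 (Routable Graphs).** For an integer $L$, a graph is *$L$-routable* if each ordered pair $(u,v)$ can be assigned a random simple path $P_{uv}$ from $u$ to $v$, with at most $L$ nodes, so that $\mathbf P(x\in P_{uv})\le L/n$ for every node $x$ when $u,v$ are independent and uniform.

A vertex-transitive graph of diameter $D$ is $(D+1)$-routable: take a uniformly random shortest path, and note that all nodes are equally likely to lie on it. This covers the hypercube and, more generally, the graph of page configurations in which neighbors differ in one component.

Next, consider a regular graph whose lazy random walk has spectral gap $\gamma$. After $t=\lceil\gamma^{-1}\log(2n)\rceil$ steps, all transition probabilities are at least $1/(2n)$. Let $P_{uv}$ be the loop erasure of the $t$-step walk conditioned to go from $u$ to $v$. With independent uniform endpoints, this walk has density at most $2$ relative to the stationary walk. So the graph is $2(t+1)$-routable, and expanders are $O(\log n)$-routable.

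Increasing $L$ preserves routability, so we may assume $L\ge\log n$.

**Theorem 4.** *Let $\mathcal G$ be $L$-routable, with $L\ge\log n$ and $n\ge(40L)^9$. In (a)–(c), consider any randomized algorithm that makes at most $T$ queries and succeeds with probability at least $2/3$ on every function in the stated class.*

(a) *For $\varepsilon\le1/4$, finding an $\varepsilon$-optimal node of a convex function requires*
$$T\ge cL^{-7}\big(\sqrt n+n^{13/18}(s^{1/3}+s)\big).$$

(b) *For $\eta\le n^{-1/6}$, finding the minimizer of an $(\eta,0)$-steep function requires*
$$T\ge cL^{-5}n^{1/6}R^2/\eta^2.$$

(c) *For $\kappa=1+1/m\ge n^{1/6}$ and $\varepsilon\le\min\{R,1/250\}$, finding an $\varepsilon$-optimal node of an $m$-strongly convex function requires*
$$T\ge cL^{-5}s\min\{\kappa^2n^{1/6},n^{13/18}\}.$$

(d) *For $R=1$, every algorithm has regret at least $c\min\{T,L^{-7/2}n^{13/36}\sqrt T\}$ on some convex function.*

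We first explain the idea, ignoring logarithms and taking $R$ and $\varepsilon$ constant. We hide a path of length $M$ and slope $1/M$. Its initial part has $K$ junctions, each with $W$ branches of which only one continues. Nodes on these branches lie at most about $K/M$ below the rest of the graph. Four natural strategies have the following costs.

| Strategy | Queries |
|---|---|
| Read the slope at every junction | $KM^2$ |
| Test every branch for a continuation | $KW\,(M/K)^2$ |
| Find a late junction by random sampling | $(n/(KW))\,(M/K)^2$ |
| Find the deep part of the path by random sampling | $n/M$ |

All four equal $n^{13/18}$ at $K=n^{1/6}$, $W=n^{1/3}$ and $M=n^{5/18}$. We now prove that no algorithm does substantially better.

### 3.1 An Adversary Lemma for Noisy Observations

For $t\ge0$ let $\chi(t)=\min\{1,t^2/R^2\}$, and let $\chi(t)=0$ for $t<0$.

**Lemma 2.** *Let $(X,Y)$ be an exchangeable pair with finitely many values, and let $\mathcal A$ be a symmetric set of pairs with $\mathbf P((X,Y)\in\mathcal A)\ge1/2$. To each $X$ occurring in $\mathcal A$, associate a function $f_X$ and a set $O_X\subseteq\mathcal V$, such that $O_X\cap O_Y=\emptyset$ on $\mathcal A$. Suppose that for every such $X$ and every node $x$,*

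$$
\mathbf E\big[\mathbf 1_{\mathcal A}\,\chi(f_X(x)-f_Y(x))\mid X\big]\le\theta. \tag{1}
$$

*If an algorithm makes at most $T$ queries and, on each $f_X$, outputs a node of $O_X$ with probability at least $2/3$, then $T\ge1/(72\theta)$.*

Condition (1) is one-sided. It counts only the alternatives $Y$ that *lower* the value at $x$.

*Proof.* We may assume that exactly $T$ queries are made. Let $p_t^X$ be the density, under $f_X$, of the history consisting of the algorithm's random seed and the first $t$ observations. Put

$$
H(p,p')=\frac{2pp'}{p+p'},\qquad \Gamma_t(X,Y)=\int H(p_t^X,p_t^Y).
$$

Then $\Gamma_0=1$. On $\mathcal A$, the final histories have total variation distance at least $1/3$. By Cauchy–Schwarz,

$$
1-\Gamma_T=\frac12\int\frac{(p_T^X-p_T^Y)^2}{p_T^X+p_T^Y}\ge\frac14\Big(\int|p_T^X-p_T^Y|\Big)^2\ge\frac19 .
$$

Fix a history of length $t$, with densities $p,p'$ and next query $x$. Let $g,g'$ be the two densities of the next observation. Write $\Delta=f_X(x)-f_Y(x)$ and $\lambda=p/(p+p')$. Since $\int g^2/g'=e^{\Delta^2/R^2}$, Jensen's inequality gives

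$$
\int H(pg,p'g')=H(p,p')\int\frac{g}{\lambda g/g'+1-\lambda}\ge H(p,p')\,e^{-\Delta^2/R^2}.
$$

As $H(p,p')\le2\min\{p,p'\}$, the decrease at this history is at most

$$
2\min\{p,p'\}\,\chi(|\Delta|)\le2p\,\chi(\Delta)+2p'\chi(-\Delta).
$$

Multiply by $\mathbf 1_{\mathcal A}$, average over $(X,Y)$, and integrate over histories. Neither $p$ nor $x$ depends on $Y$, so the first term contributes at most $2\theta$ by (1). By exchangeability, so does the second. Summing over $t$ gives $1/18\le\mathbf E[\mathbf 1_{\mathcal A}(1-\Gamma_T)]\le4\theta T$. ∎

### 3.2 A Hidden Path with Decoys

**Lemma 3.** *Let $\mathcal G$ be $L$-routable with $L\ge\log n$. Let $K,W,M$ be positive integers with*

$$
M\ge20KL,\qquad (KW+M)^2L^3\le n/20. \tag{2}
$$

*There is a family of functions $h_X:\mathcal V\to\{0,\dots,2M\}$, each the distance to the root in a spanning tree of $\mathcal G$, with the following property. Let $\phi:\{0,\dots,2M\}\to[0,1]$ be strictly increasing, with increments at most $\eta$. Any algorithm that, on each $f_X=\phi\circ h_X$, finds a node with $h_X\le M/2$ with probability at least $2/3$ needs at least $c/\theta$ queries, where*

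$$
\theta=\frac LK\,\chi(L\eta)+\frac{L^2}{KW}\,\chi(KL\eta)+\frac{ML^2}{n}\,\chi(M\eta). \tag{3}
$$

*Proof.* Fix a node $v_0$ and a breadth-first tree rooted at it. Let $B(x)$ be the tree path from $x$ to $v_0$; it has at most $L$ nodes. A *route from $u$* is a draw of $P_{uv}$ with $v$ uniform, and $\psi(u,x)$ is the probability that it contains $x$. A route from a uniform node contains any given node with probability at most $L/n$. All ties below are broken using a fixed ordering of the nodes.

**Step 1: Configurations.** A configuration $X$ has stages $k=1,\dots,M+2$. Stages $2,4,\dots,2K$ are *junctions*. Stages $k\ge2K+2$ form the *tail*, which has at most $M$ stages.

At a junction $k$, draw $W$ independent routes from $v_{k-1}$ and mark one uniformly at random. At any other stage, draw and mark a single route from $v_{k-1}$. Let $v_k$ be the endpoint of the marked route. Let $S_k$ be the union of the routes of stage $k$. This is a connected subgraph of diameter at most $2L$.

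Call $X$ *good* if both of the following hold.

- **(G1)** $S_k$ and $S_l$ have no common node whenever $|k-l|\ge2$.
- **(G2)** For every node $x$, $\sum_u\psi(u,x)\le2L$, where $u$ ranges over the $KW$ endpoints of the junction routes, with multiplicity.

A route of stage $l\ge k+2$ starts at a uniform node independent of $S_k$. It therefore meets a given route of stage $k$ with probability at most $L^2/n$. There are at most $(KW+M)^2$ pairs of routes, so (G1) fails with probability at most $1/20$.

The sum $Z$ in (G2) has independent terms in $[0,1]$ and mean at most $KWL/n\le1$. Hence $\mathbf Ee^Z\le e^{e-1}$, and (G2) fails with probability at most $ne^{2-2L}\le e^2/n\le1/20$. Thus $X$ is good with probability at least $9/10$.

**Step 2: The function of a good configuration.** Let $a_0=v_0$. For $k=1,\dots,M+1$, follow a shortest path in $S_k$ from $a_{k-1}$ to $v_k$, and stop at the first node $a_k$ that belongs to $S_{k+1}$. Such a node exists because $v_k\in S_{k+1}$. Call the resulting segment $Q_k$.

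By construction and (G1), $Q_k\setminus\{a_k\}$ avoids all later stages. So the concatenation of the segments is a simple path. Let $t_k$ be the position of $a_k$ on it, with $t_0=0$ and the convention $t_{M+2}=t_{M+1}$. For $k\ge2$, the node $a_{k-1}\in S_{k-1}$ is not in $S_{k+1}$. Therefore

$$
t_1\le2L,\qquad 1\le t_k-t_{k-1}\le2L\quad(2\le k\le M+1). \tag{4}
$$

The *spine* $z_0=v_0,z_1,\dots,z_M$ consists of the first $M$ edges of this path. It contains $Q_1,\dots,Q_{2K+2}$, since $t_{2K+2}\le8KL$.

Let $D_k=S_k$ if $k$ is a junction. Otherwise let $D_k$ be the part of $Q_k$ on the spine. The *core* is $\bigcup_{k\le M+1}D_k$. Give every node other than $z_M$ a pointer to a neighbor:

- A spine node points to the next spine node.
- A non-spine node of a junction $S_k$ points one step closer to $a_{k-1}$ within $S_k$.
- A node outside the core points to its breadth-first parent.

Junctions are disjoint by (G1), so this is well defined. Let $e_X(x)$ be the first core node on $B(x)$. The pointers from $x$ follow $B(x)$ to $e_X(x)$, then reach the spine within $2L$ further steps, and then follow the spine. They form a spanning tree rooted at $z_M$. Define $h_X(x)$ as the number of pointer steps from $x$ to $z_M$. Then $h_X\le M+3L\le2M$.

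If $e_X(x)\in D_k$, the pointers from $x$ first meet the spine at a node of $S_k$. Every spine node in $S_k$ lies in $Q_k\cup Q_{k+1}$. Consequently,

$$
e_X(x)\in D_k\quad\Longrightarrow\quad M-t_{k+1}\le h_X(x)\le M-t_{k-1}+3L. \tag{5}
$$

In particular,

$$
B(x)\text{ avoids the tail of }X\quad\Longrightarrow\quad h_X(x)\ge M-8KL>M/2. \tag{6}
$$

**Step 3: The exchangeable pair.** Draw $X$ and an independent uniform junction $i$. Obtain $Y$ by keeping all stages before $i$ and the $W$ routes of stage $i$, and redrawing the mark of stage $i$ and all later stages. Given $i$ and the retained data, $X$ and $Y$ are independent and identically distributed. So the pair is exchangeable. Given $X$ and $i$, each route of $Y$ in a stage $k\ge i+2$ starts at a uniform node. This includes all tail routes.

Let $O_X=\{x:h_X(x)\le M/2\}$. Let $\mathcal A$ be the set of pairs of good configurations with $O_X\cap O_Y=\emptyset$.

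If both configurations are good and $x\in O_X\cap O_Y$, then $B(x)$ meets both tails by (6). In that case, one tail meets $B(y)$ for some node $y$ of the other. The union of $B(y)$ over the tail of $X$ has at most $ML^2$ nodes, so the tail of $Y$ meets it with probability at most $M^2L^3/n\le1/20$. The same holds with $X$ and $Y$ exchanged. Hence $\mathbf P(\mathcal A)\ge1-2/10-2/20\ge1/2$.

**Step 4: The effect of one query.** Fix a good $X$ and a node $x$. All probabilities below are conditional on $X$. Bounds on $h_X(x)-h_Y(x)$ are asserted when $Y$ is good. There are three cases.

*Case 1: $B(x)$ meets the tail of $Y$.* This has probability at most $ML^2/n$, and $h_X(x)-h_Y(x)\le2M$.

*Case 2: $B(x)$ avoids the tail of $Y$, but meets a stage of $Y$ after $i$.* By (6),

$$
h_X(x)-h_Y(x)\le3L+8KL\le11KL .
$$

Stage $i+1$ of $Y$ is a single route, whose start is uniform among the $KW$ endpoints in (G2). It meets $B(x)$ with probability at most $2L^2/(KW)$. Stages $i+2,\dots,2K+1$ have at most $2KW$ routes, and meet $B(x)$ with probability at most $2KWL^2/n$. Since $(KW)^2\le n$, this case has probability at most $4L^2/(KW)$.

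*Case 3: $B(x)$ avoids all stages of $Y$ after $i$.* The two configurations have the same $S_1,\dots,S_i$. They also have the same $Q_1,\dots,Q_{i-1}$, and hence the same $D_1,\dots,D_i$. In this case, every core node of $Y$ on $B(x)$ lies in $D_1\cup\dots\cup D_i$. Fix an index $j$ with $e_X(x)\in D_j^X$; it depends only on $X$ and $x$.

Suppose first that $j\le i-2$. Then $e_X(x)$ is a core node of $Y$ and $e_Y(x)$ is a core node of $X$, so they coincide. The pointers from this node to the spine agree in the two configurations. They reach the spine in $Q_j\cup Q_{j+1}$, where positions also agree. Hence $h_X(x)=h_Y(x)$.

Suppose now that $j\ge i-1$. By (4) and (5),

$$
h_Y(x)\ge M-t^Y_{i+1}\ge M-t^X_{i-1}-4L,
$$

and so

$$
h_X(x)-h_Y(x)\le7L+t^X_{i-1}-t^X_{j-1}.
$$

By (4), the right side is at most $9L$, and it is nonpositive if $j\ge i+7L$.

Thus a positive difference in Case 3 is at most $9L$ and requires $j-7L<i\le j+1$. At most $4L$ junctions satisfy this condition, so it has probability at most $4L/K$.

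Finally, $\phi$ is increasing with increments at most $\eta$, and $\chi(at)\le a^2\chi(t)$ for $a\ge1$. Summing the three cases gives (1) with $C\theta$ in place of $\theta$. Lemma 2 completes the proof. ∎

### 3.3 Proof of Theorem 4

Unless stated otherwise, take $K=\lfloor n^{1/6}/(40L)\rfloor\ge1$ and $W=K^2$. Then (2) holds for every integer $M$ with

$$
20KL\le M\le\sqrt n/(10L^2).
$$

Using $\chi(t)\le t^2/R^2$ in the first two terms of (3),

$$
\theta\le CL^5\Big(\frac{\eta^2}{R^2n^{1/6}}+\frac Mn\,\chi(M\eta)\Big). \tag{7}
$$

If $\phi(t)=\eta t$, every pointer step improves $f_X$ by exactly $\eta$. In that case $f_X$ is convex and $(\eta,0)$-steep.

**(a)** Take $\phi(t)=\eta t$ with $\eta=2\varepsilon/M$. Then $f_X\le4\varepsilon\le1$, and the $\varepsilon$-optimal nodes are exactly those with $h_X\le M/2$.

For the $\sqrt n$ term, use the alternative parameters $W=1$, $M=\lfloor\sqrt n/(10L^2)\rfloor$ and $K=\lfloor M/(20L)\rfloor$. They satisfy (2). Bounding $\chi$ by $1$ in (3) gives

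$$
T\ge cL^{-5}\sqrt n. \tag{8}
$$

For the other term, return to the default $K$ and $W$. Since $\chi(2\varepsilon)\le8/(1+s)$, inequality (7) becomes

$$
\theta\le CL^5\Big(\frac1{sM^2n^{1/6}}+\frac M{(1+s)n}\Big). \tag{9}
$$

At $M_0=n^{5/18}(1+1/s)^{1/3}$, both terms in parentheses equal $1/\Lambda$, where

$$
\Lambda=(1+s)n/M_0=n^{13/18}s^{1/3}(1+s)^{2/3}.
$$

If $M_0\le\sqrt n/(20L^2)$, then $M=\lceil M_0\rceil$ is admissible and gives $T\ge cL^{-5}\Lambda$. Otherwise $n\ge(40L)^9$ forces $s<1$. Then $\Lambda\le40L^2\sqrt n$, and (8) gives $T\ge cL^{-7}\Lambda$. Together with (8), this proves (a).

**(b)** Take $\phi(t)=\eta t$ and $M=20KL\le n^{1/6}/2$. Then $f_X\le2M\eta\le1$. Since $M^3/n\le n^{-1/6}$, inequality (7) gives $\theta\le CL^5\eta^2/(R^2n^{1/6})$.

**(c)** Take the admissible value $M=\lceil\min\{\kappa,n^{5/18}\}\rceil$, and let

$$
\phi(t)=\frac{2\varepsilon}{M}\cdot\frac{(1+m)^t-1}{m}.
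$$

Consecutive improvements along the pointers have ratio $1+m$, so $f_X$ is $m$-strongly convex. Since $mM\le1+2m\le2$, the increments of $\phi$ lie between $2\varepsilon/M$ and $2e^4\varepsilon/M$. Hence $f_X\le4e^4\varepsilon\le1$, and every $\varepsilon$-optimal node has $h_X\le M/2$. Inequality (9) holds with a larger constant. As $M^3\le8n^{5/6}$, it gives $T\ge cL^{-5}sM^2n^{1/6}$.

**(d)** By (a), finding an $\varepsilon$-optimal node requires at least $A/\varepsilon^2$ queries, where $A=cL^{-7}n^{13/18}$. Put $\varepsilon=\min\{1/4,\frac12\sqrt{A/T}\}$, so that $T<A/\varepsilon^2$. Suppose the regret were at most $\varepsilon T/3$ on every convex function. By Markov's inequality, the node queried in a uniformly random round would be $\varepsilon$-optimal with probability at least $2/3$. This contradicts (a). ∎

## 4 Conclusions and Future Work

Convexity without any curvature or gap assumption reduces a noisy problem on a bounded-degree graph with $n$ nodes to the difficulty of a bandit with about $n^{13/18}$ arms. This holds for both sample complexity and regret, and the exponent cannot be improved on expanders or the hypercube.

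We have not optimized the logarithmic factors, and we do not claim that the dependence on $d$ is optimal when $d$ grows polynomially in $n$. The minimax rate on graphs of large diameter, such as grids of fixed dimension, is also left open.
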